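\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\medskip\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\tmu}{\widetilde{\mu}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\bf Heavy-tailed bandits without robust estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Cesa-Bianchi and Lugosi showed that a bounded moment of order
$1+\epsilon$ is enough for logarithmic regret in the stochastic bandit
problem. Their proof builds a robust estimator that concentrates around the
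mean of every arm. We give a short proof of their bound, with the constants
they state, that needs no such estimator. The policy adds a self-normalized
bonus to the ordinary empirical mean. Symmetrization shows that the best arm
is rarely undervalued, and the other arms are handled by linearity of
expectation, with no deviation inequality. The same argument applies to
centered moments.
\end{abstract}

\section{Introduction}

In the bandit problem of \citet{Rob52} there are $K$ arms, with unknown
reward distributions $\nu_1,\ldots,\nu_K$ and means $\mu_1,\ldots,\mu_K$. In
round $t$ a player uses past observations to pick an arm $I_t$. The $r$-th
draw of arm $i$ pays $X_{i,r}\sim\nu_i$, and all these variables are
independent. Fix an arm $i^*$ with the largest mean $\mu^*$, put
$\Delta_i=\mu^*-\mu_i$, and let $T_i(n)$ count the draws of arm $i$ in the
first $n$ rounds. The {\em regret} is
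\[
R_n=\sum_{i=1}^K\Delta_i\,\E\,T_i(n)~.
\]
Throughout, $\epsilon\in(0,1]$ and $p=1+\epsilon$. Suppose that, for some
$u>0$,
\begin{equation}\label{eq:moment}
\E|X_{i,1}|^{p}\le u\qquad\text{for } i=1,\ldots,K~.
\end{equation}
The main theorem of \citet{BCL13}\footnote{Theorem~1 there. Statement numbers
and constants refer to the arXiv version of September 2012.} gives a policy
that knows $\epsilon$ and $u$, but not $n$, with the guarantee
\begin{equation}\label{eq:main}
R_n\le\sum_{i\,:\,\Delta_i>0}
\left(8\left(\frac{4u}{\Delta_i}\right)^{1/\epsilon}\log n+5\Delta_i\right)~.
\end{equation}
They also show that the order $\Delta_i^{-1/\epsilon}\log n$ is optimal.

Their proof truncates the rewards at tuned levels, bounds the resulting bias
and variance, and applies Bernstein's inequality. This gives confidence
intervals for all arms, which enter the three-case analysis of \citet{ACF02}.
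The estimation step can be shortened with an influence function in the style
of \citet{Cat12}, see \citet{LYLO20}, and this is the simplest earlier route
that we know. Later analyses reach finer conclusions at greater length. They
use clipped means \citep{WS20}, Kullback-Leibler projections \citep{AJK21},
regularized leaders that skip large losses \citep{HDH22}, or trimmed means
\citep{DN26}. Each of these methods limits the influence of a large
observation.

We show that no such protection is needed for \eqref{eq:main}. It is enough
that the index of the best arm is rarely too low, and the empirical mean
achieves this if its bonus grows with the observed $p$-th moment. A huge reward
may then keep a poor arm in play for a long time, but we never estimate how
likely this is. An arm whose index exceeds $\mu^*$ has, so far, paid nearly
$\mu^*$ per draw. Taking expectations in this statement bounds the regret.
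Truncation, the bias and variance estimates, Bernstein's inequality, and the
deviation bounds for suboptimal arms all drop out. The proof of
\eqref{eq:main} consists of Proposition~\ref{prop:count},
Lemma~\ref{lem:opt} and Theorem~\ref{th:raw} below, and its only probabilistic
tools are the union bound and the inequalities of Jensen and Markov.

The two ingredients have classical sources. The counting argument is the one
by which \citet{Wal45} evaluates the duration of a sequential test. Lemma
\ref{lem:opt} conditions on magnitudes as in \citet{Efr69} and removes the
symmetrization by the device of \citet[Lemma~1 and Corollary~1]{Pan03}; for
$\epsilon=1$ it is essentially Panchenko's inequality for a single function.
Self-normalized confidence sequences for heavy tails are discussed by
\citet{WR23}. Bonuses built from empirical moments appear in \citet{ACF02} for
Gaussian rewards, in \citet{AMS09} for bounded rewards, and in \citet{DN26} for
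trimmed samples. Our contribution is the combination, which to our knowledge
is new.

Section~\ref{sec:ucb} gives the counting argument and applies it to raw and
then to centered moments. Appendix~\ref{sec:trunc}, which the main proof does
not use, returns to the particular policy for which \citet{BCL13} state
\eqref{eq:main}. We show there that the stated constant fails for their
confidence width, and holds once that width is halved.

\section{One-sided upper confidence bound strategies}\label{sec:ucb}

An index policy \citep{LR85,ACF02} computes a value $B_{i,s,t}$ from the first
$s$ rewards of arm $i$ and the time $t$, with $B_{i,0,t}=+\infty$. In round $t$
it draws an arm for which $B_{i,T_i(t-1),t}$ is largest. We require a single
probability estimate, for the best arm and in one direction.

\begin{assumption}\label{ass:opt}
For all $1\le s<t$, one has $\P(B_{i^*,s,t}<\mu^*)\le t^{-2}$.
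\end{assumption}

In the next statement, think of $g(x)$ as the loss $\mu^*-x$, slightly reduced
so that it is bounded above.

\begin{proposition}\label{prop:count}
Consider an index policy satisfying Assumption~\ref{ass:opt}, an arm $i$, and
a horizon $n$. Let $A,c\ge0$ and let $g\le c$ be a $\nu_i$-integrable function
such that, for all $1\le s<t\le n$,
\begin{equation}\label{eq:budget}
B_{i,s,t}\ge\mu^*\quad\Longrightarrow\quad\sum_{r=1}^s g(X_{i,r})\le A~.
\end{equation}
Then
\[
\E\,g(X_{i,1})\cdot\E\,T_i(n)\le A+c\,(1+\log n)~.
\]
\end{proposition}

\begin{proof}

\noindent\textbf{First step.}
Call round $t$ {\em bad} if $B_{i^*,T_{i^*}(t-1),t}<\mu^*$. By a union bound,
the number $F$ of bad rounds up to time $n$ satisfies
$\E F\le\sum_{t=2}^n(t-1)t^{-2}\le\log n$.

\medskip\noindent\textbf{Second step.}
Let $t\le n$ be the last round that is not bad and in which arm $i$ is drawn,
and let $s=T_i(t-1)$. Put $s=0$ if there is no such round. Either $s=0$ or
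$B_{i,s,t}\ge\mu^*$, so the first $s$ values $g(X_{i,r})$ sum to at most $A$.
At most $1+F$ further draws of arm $i$ follow, and hence
\[
\sum_{r=1}^{T_i(n)}g(X_{i,r})\le A+c\,(1+F)~.
\]
Since $I_t$ is chosen before its reward is revealed, each round $t$
contributes $\P(I_t=i)\,\E\,g(X_{i,1})$ to the expectation of the left-hand
side. That expectation is therefore $\E\,g(X_{i,1})\cdot\E\,T_i(n)$.
\end{proof}

\subsection{Raw moments}

For $b>0$ and $t\ge1$, put
\[
f_b(x)=x+\frac{|x|^p+u}{b^{\epsilon}}\qquad\text{and}\qquad L_t=1+2\log t~.
\]
Our index is
\begin{equation}\label{eq:index}
B_{i,s,t}=\frac1s\,\min_{b>0}\left(\sum_{r=1}^s f_b(X_{i,r})+bL_t\right)~.
\end{equation}
Since $\min_{b>0}(wb^{-\epsilon}+bL)=p\,w^{1/p}(L/\epsilon)^{\epsilon/p}$ for
$w,L>0$, it has the explicit form shown in Figure~\ref{fig:policy}.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Self-normalized UCB:}

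\medskip
{\em Parameters:} $\epsilon\in(0,1]$ and $u>0$, with $p=1+\epsilon$.

\medskip
Set $B_{i,0,t}=+\infty$ and, for $s\ge1$,
\[
B_{i,s,t}=\frac1s\sum_{r=1}^sX_{i,r}
+p\left(u+\frac1s\sum_{r=1}^s|X_{i,r}|^p\right)^{1/p}
\left(\frac{1+2\log t}{\epsilon s}\right)^{\epsilon/p}~.
\]
In round $t$, play an arm with the largest value of $B_{i,T_i(t-1),t}$.
\end{minipage}}
\caption{The self-normalized {\sc ucb} policy.}
\label{fig:policy}
\end{figure}

The following lemma, taken with $L=L_t$, shows that this index satisfies
Assumption~\ref{ass:opt}.

\begin{lemma}\label{lem:opt}
Let $X_1,\ldots,X_s$ be i.i.d.\ with mean $\mu$ and $\E|X_1|^p\le u$, and let
$L\ge1$. With probability at least $1-e^{1-L}$,
\[
s\mu\le\sum_{r=1}^sf_b(X_r)+bL\qquad\text{for all } b>0~.
\]
\end{lemma}

\begin{proof}
Let $X'_1,\ldots,X'_s$ be an independent copy of the sample, let
$D_r=X'_r-X_r$, and set
\[
H=\sup_{b>0}\sum_{r=1}^s\left(\frac{\mu-X_r}{b}-\frac{|X_r|^p+u}{b^p}\right),
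\qquad
G=\sup_{b>0}\sum_{r=1}^s\left(\frac{D_r}{b}-\frac{|D_r|^p}{p\,b^p}\right)~.
\]
We must bound $\P(H>L)$. By convexity,
$|D_r|^p\le2^{\epsilon}(|X_r|^p+|X'_r|^p)$ and $2^{\epsilon}\le p$. Hence
$H\le\E[G\mid X_1,\ldots,X_s]$.

Fix $x>0$ and condition on $|D_1|,\ldots,|D_s|$. If these all vanish, then
$G=0$. Otherwise $G>x$ means that
\[
\sum_{r=1}^sD_r>bx+\sum_{r=1}^s\frac{|D_r|^p}{p\,b^{\epsilon}}
\]
for the $b$ that minimizes the right-hand side, and the conditioning fixes
this $b$. The signs of the $D_r$ remain independent and fair, so
$\exp(\sum_rD_r/b)$ has conditional mean $\prod_r\cosh(|D_r|/b)$. For $y\ge0$,
integrating $\tanh y\le\min(y,1)\le y^{\epsilon}$ gives
$\log\cosh y\le y^p/p$. Markov's inequality thus yields $\P(G>x)\le e^{-x}$.
Finally, by Jensen's inequality,
\[
\P(H>L)\le\E(H-L+1)_+\le\E(G-L+1)_+\le\int_{L-1}^{\infty}e^{-x}\,dx=e^{1-L}~.
\]
\end{proof}

\begin{theorem}\label{th:raw}
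Under \eqref{eq:moment}, the self-normalized {\sc ucb} policy satisfies
\begin{equation}\label{eq:perarm}
\Delta_i\,\E\,T_i(n)\le
\left(\frac{4u}{\Delta_i}\right)^{1/\epsilon}\frac{11\log n+7}{2}
\end{equation}
for every $n\ge1$ and every arm with $\Delta_i>0$. It also satisfies
\eqref{eq:main} for every $n\ge1$.
\end{theorem}

\begin{proof}
Take $b=(4u/\Delta_i)^{1/\epsilon}$ and $g=\mu^*-f_b$. By \eqref{eq:index},
condition \eqref{eq:budget} holds with $A=bL_n$. Moreover,
\[
\E\,g(X_{i,1})\ge\Delta_i-2u/b^{\epsilon}=\Delta_i/2~.
\]
All means lie in $[-u^{1/p},u^{1/p}]$, so $\Delta_i\le2u^{1/p}$ and
$b\ge2u^{1/p}\ge2\mu^*$. Applying $y-y^p\le1/4$ to $y=|x|/b$ gives
$g(x)\le\mu^*+b/4\le3b/4$. Proposition~\ref{prop:count} now shows that
\[
\frac{\Delta_i}{2}\,\E\,T_i(n)\le b\,(1+2\log n)+\frac{3b}{4}\,(1+\log n)~,
\]
which is \eqref{eq:perarm}. For $n\ge5$ we have $7\le5\log n$, and
\eqref{eq:main} follows. For $n<5$ it follows from $T_i(n)<5$.
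\end{proof}

A gap-independent bound follows as in \citet{BCL13}. For $n\ge5$, inequality
\eqref{eq:perarm} gives
$\Delta_i\,\E\,T_i(n)\le(4u)^{1/p}(8\log n)^{\epsilon/p}(\E\,T_i(n))^{1/p}$.
Summing over $i$ with H\"older's inequality, we get
\[
R_n\le4\,(un)^{1/p}\,(2K\log n)^{\epsilon/p}~.
\]

\subsection{Centered moments}

Suppose now that, in place of \eqref{eq:moment}, we know $v>0$ such that
\begin{equation}\label{eq:centered}
\E|X_{i,1}-\mu_i|^p\le v\qquad\text{for } i=1,\ldots,K~.
\end{equation}
\citet{BCL13} treat this case with further estimators. Here it is enough to
center the rewards at a candidate mean $m$. Define $f_b$ with $v$ in place of
$u$, and for $s\ge1$ let
\begin{align*}
h_{i,s,t}(m)&=\frac1s\,\min_{b>0}\left(\sum_{r=1}^sf_b(X_{i,r}-m)+bL_t\right)\\
&=\frac1s\sum_{r=1}^sX_{i,r}-m
+p\left(v+\frac1s\sum_{r=1}^s|X_{i,r}-m|^p\right)^{1/p}
\left(\frac{L_t}{\epsilon s}\right)^{\epsilon/p}~.
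\end{align*}
The {\em centered policy} uses the index
$B_{i,s,t}=\sup\{m:h_{i,s,t}(m)\ge0\}$, which may be $+\infty$.

\begin{theorem}\label{th:centered}
Under \eqref{eq:centered}, the centered policy satisfies, for every $n\ge1$,
\[
R_n\le\sum_{i\,:\,\Delta_i>0}
\left(\frac{6v}{\Delta_i}+4\Delta_i^{\epsilon}\right)^{1/\epsilon}
\frac{9\log n+5}{2\epsilon}~.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:opt}, applied to the variables $X_{i^*,r}-\mu^*$, gives
Assumption~\ref{ass:opt}. Take
$b=(6v/\Delta_i+4\Delta_i^{\epsilon})^{1/\epsilon}$ and $g(x)=-f_b(x-\mu^*)$,
so that $g\le b/4$. Since $\E|X_{i,1}-\mu^*|^p\le2(v+\Delta_i^p)$,
\[
\E\,g(X_{i,1})\ge\Delta_i-(3v+2\Delta_i^p)/b^{\epsilon}=\Delta_i/2~.
\]
We check \eqref{eq:budget} with $A=bL_n/\epsilon$. If $s\le4L_t/\epsilon$, it
follows from $g\le b/4$. Otherwise, by Minkowski's inequality, the last term
of $h_{i,s,t}$ is Lipschitz in $m$ with constant at most $p\,4^{-\epsilon/p}$.
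This is at most $1$, because $p\log p\le(p-1)\log4$ on $[1,2]$ by convexity.
So $h_{i,s,t}$ is continuous and nonincreasing. Then $B_{i,s,t}\ge\mu^*$
implies $h_{i,s,t}(\mu^*)\ge0$, and hence $\sum_{r\le s}g(X_{i,r})\le bL_t\le A$.
It remains to apply Proposition~\ref{prop:count} with $c=b/(4\epsilon)$.
\end{proof}

If $\Delta_i^p\le v$ and $n\ge2$, the $i$-th term is at most
$27\,(12v/\Delta_i)^{1/\epsilon}\log n$, because $x(5/6)^x\le3$ for $x\ge1$.
This is below the term $32\,(12v/\Delta_i)^{1/\epsilon}\log n+5\Delta_i$
stated for the median of means in \citet[Theorem~3]{BCL13}.

No policy can achieve the latter bound for all gaps. By \citet{BK96}, a policy
with logarithmic regret on all problems with arms in a given class has
$\liminf_n\E\,T_i(n)/\log n\ge1/\mathrm{KL}(\nu_i,\nu')$ for each suboptimal
arm $i$ and each $\nu'$ in the class with mean above $\mu^*$. Take two arms
that always pay $\Delta$ and $0$, and let
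$\nu'=q\delta_0+(1-q)\delta_{2\Delta}$ with $q=v/(2(2\Delta)^p)$. For large
$\Delta$, the law $\nu'$ has mean above $\Delta$ and centered moment at most
$2q(2\Delta)^p=v$. So $\liminf_nR_n/\log n\ge\Delta/\log(1/q)$, which tends to
infinity with $\Delta$.

\section{Discussion and conclusions}

The empirical mean concentrates poorly under heavy tails, yet it supports the
optimal order of regret. The reason is that only optimism has to hold with high
probability. The cost of overvaluing an arm can be computed in expectation,
where a moment bound is all that is needed. The policy of
Figure~\ref{fig:policy} is also cheap to run. For each arm it stores the number
of draws, the sum of the rewards, and the sum of their $p$-th absolute powers.

The argument has limits. It controls the expected regret, as \eqref{eq:main}
does, and we claim no comparable bound with high probability. For that purpose
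robust estimators remain the natural tool. In Theorem~\ref{th:centered} the
coefficient of $\Delta_i\log n$ for large gaps grows as $\epsilon$ decreases,
and we have not tried to match the constants stated in \citet{BCL13} for
Catoni's estimator. Their lower bounds are separate results, which we have not
revisited.

\appendix
\section{Truncated empirical mean}\label{sec:trunc}

For $1\le s<t$, write $\ell=2\log t$ and
\[
\tmu_{i,s,t}=\frac1s\sum_{r=1}^sX_{i,r}\,\ind\{|X_{i,r}|^p\le ur/\ell\}~,
\qquad
\rho_{s,t}=u^{1/p}\left(\frac{\ell}{s}\right)^{\epsilon/p}~.
\]
The Robust {\sc ucb} policy of \citet{BCL13} with the truncated mean has index
$\tmu_{i,s,t}+a\rho_{s,t}$, and their Lemma~1 supplies the value $a=4$. The
sample size chosen in the proof of their Proposition~1 brings one confidence
width below the gap, whereas the argument needs two. This affects only the
constants, and the next result restores them. Its second part rests on a
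pointwise exponential inequality in the spirit of \citet{Cat12}, followed by
the usual count of \citet{ACF02}.

\begin{proposition}\label{prop:trunc}
With $a=4$, this policy violates \eqref{eq:main} on some problem satisfying
\eqref{eq:moment}. With $a=2$, it satisfies \eqref{eq:main} on every such
problem.
\end{proposition}

\begin{proof}
Let $a=4$ and $\epsilon=u=1$. Let arm $1$ always pay $0$ and arm $2$ always pay
$-1$, and break ties by any fixed rule. If \eqref{eq:main} held for all $n$,
then $s=T_2(t-1)\le16\ell+5$ at every time $t$, and the index of arm $1$ would
tend to $0$. The rewards of arm $2$ with $r<\ell$ are discarded, so its index
would be at least
\[
-1+\min\left(1,\frac{\ell-1}{s}\right)+4\sqrt{\frac{\ell}{s}}
\ \ge\ \frac1{16}-o(1)~.
\]
Arm $2$ would then be drawn at all large times, a contradiction.

Now let $a=2$ and $\lambda=5/4$, and fix $1\le s<t$. For real $y$, let
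$\theta(y)$ be the fraction of $r\in\{1,\ldots,s\}$ with $|y|^p\le r/s$. We
claim that
\begin{equation}\label{eq:pointwise}
\theta(y)\,(e^{\lambda y}-1)\le\lambda\,(y+|y|^p)~.
\end{equation}
If $|y|>1$, the left side is zero and the right side is positive. If
$0\le y\le1$, use $e^{\lambda y}-1\le\lambda y+(e^{\lambda}-1-\lambda)y^2$ and
$e^{5/4}<7/2$. If $y=-z$ with $0<z\le1$, then $\theta(y)\ge1-z^p$. Also,
\[
e^{\lambda z}\left(1-\frac z4\right)\ge
\left(1+\frac{5z}4+\frac{25z^2}{32}\right)\left(1-\frac z4\right)\ge1+z~,
\]
that is, $1-e^{-\lambda z}\ge\lambda z/(1+z)$. The claim then follows from
$z(1-z^p)\ge(1+z)(z-z^p)$, which is equivalent to $z^p\ge z^2$.

Put $b=(us/\ell)^{1/p}$, so that $\rho_{s,t}=b\ell/s$. Fix an arm $i$ and a
sign, and let $Y_r=\pm X_{i,r}/b$ and $Z_r=Y_r\ind\{|Y_r|^p\le r/s\}$. By
independence, the inequality $x\le e^{x-1}$, and \eqref{eq:pointwise},
\[
\E\exp\left(\lambda\sum_{r=1}^sZ_r\right)
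\le\exp\left(s\,\E\bigl[\theta(Y_1)(e^{\lambda Y_1}-1)\bigr]\right)
\le\exp\bigl(\lambda(s\,\E Y_1+\ell)\bigr)~.
\]
Markov's inequality gives
\begin{equation}\label{eq:dev}
\P\bigl(\pm(\tmu_{i,s,t}-\mu_i)\ge2\rho_{s,t}\bigr)\le e^{-\lambda\ell}=t^{-5/2}~.
\end{equation}
Suppose that $\Delta_i>0$ and let
$m=8(4u/\Delta_i)^{1/\epsilon}(\log n)/\Delta_i$. For $s>m$ and $t\le n$ we
have $4\rho_{s,t}\le\Delta_i$. So if arm $i$ is drawn at a time $t\le n$ with
$T_i(t-1)>m$, then for some $s<t$ the event in \eqref{eq:dev} occurs, either
for arm $i$ with the plus sign or for arm $i^*$ with the minus sign. Hence
\[
\E\,T_i(n)\le m+1+2\sum_{t\ge2}t^{-3/2}\le m+5~,
\]
which proves \eqref{eq:main}.
\end{proof}

\end{document}
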